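# Random boarding versus deterministic loading in capacitated transit assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategic models of capacitated transit assignment attribute delays to the random order of passengers in queues, but compute them by a deterministic loading that forwards average flows from node to node. We ask how large vehicles must be for the two descriptions to agree. Consider an acyclic network whose paths meet at most $k$ boarding nodes, each offering at most $m$ lines of capacity at least $n$. We prove that the error in mean delay, relative to the longest path, is at most $(2m+1)^k/(2\sqrt n)$. Over arbitrary strategic flows, the base $2m+1$ cannot be lowered. An exponential loss also occurs at equilibrium, on a single route with a fixed timetable. We construct a route with $O(\log n)$ stations and buses, capacities of order $n$ and the same demand every day, whose last bus arrives empty with probability at least $1/20$ and more than half full with probability at least $1/20$. This persists when capacities and nonzero demands are perturbed by a small fixed fraction. In contrast, if passengers share a destination and draw their preferences at each node independently from a common distribution, the error is at most $2k/\sqrt n$, and the linear dependence on $k$ is necessary.

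**Key words.** transit networks – strategy – capacities – priorities – network loading – fluid approximation – chaos

## 1. Introduction

When more people wait for a vehicle than it can hold, their order in the queue decides who boards. Marcotte and Nguyen [11] and Marcotte, Nguyen and Schoeb [12] built an equilibrium model on this observation. A user ranks the arcs leaving each node, takes the first one that still has room, and minimizes expected delay. Hamdouch, Marcotte and Nguyen [8] added the priority of passengers already on board. The approach was later adapted to timetables by Hamdouch and Lawphongpanich [7], and given a Markovian form by Zimmermann, Frejinger and Marcotte [18].

The expected delays of [8] are produced by a deterministic procedure, PCAPLOAD, which processes each node as if the incoming flows were equal to their averages. With real passengers, the outcome of one queue changes the composition of the following ones. Other authors simulate individual passengers (Patzner and Müller-Hannemann [14]) or use equilibrium concepts that involve no lottery (Harks et al. [9], Feng et al. [6]). We know of no estimate of the gap between the strategic loading and the random queues that it represents.

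The closest result concerns a single queue. Serving a queue in random order is the random priority mechanism, and loading one class at one node is the simultaneous eating procedure of Bogomolnaia and Moulin [1]. Che and Kojima [2] proved that the two become equivalent as capacities grow. Their theorem does not address the propagation of errors from queue to queue.

Sensitive behavior is known in other settings. It has been exhibited in multiclass queueing networks (Whitt [17]) and in road networks with spillovers (Daganzo [3]). Chaotic bus motion has been obtained from variable headways (Nagatani [13]) and from traffic lights (Villalobos et al. [16]). In our examples the network is acyclic and every bus runs on time.

The purpose of this paper is to determine how the worst-case error of the deterministic loading grows with the depth of the network. We borrow three techniques: coupling with independent copies (Sznitman [15]), the variation inequality of Lasota and Yorke [10], and the attachment of random choices to nodes rather than to travellers (Diaconis and Fulton [4]). Exponential constants are common in coupling bounds. Our main point is that here the exponential growth is real, and that its rate can be identified.

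Section 2 presents a small example, and Section 3 defines the two loadings. Section 4 gives the general error bound and proves that its base is sharp. Section 5 constructs the chaotic route, and Section 6 treats memoryless strategies.

## 2. Random boarding on a small route

A *route* is a sequence of stations served by successive buses, which stop everywhere and never overtake. Its network has a node for each bus and station. The riding arcs of one bus form a line, and uncapacitated waiting arcs lead to the next bus. An extra uncapacitated bus closes the timetable and serves as an escape route. Each passenger appears at a station just before a given bus, and wishes to reach a given station as early as possible.

A passenger who has boarded keeps a seat, by priority. Whatever the others do, it is therefore optimal to board the first bus that has room and to stay on it, while declining a seat or alighting early is strictly worse. The equilibrium loads are those of this strategy, whether passengers are discrete or fluid.

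Our routes are divided into *zones*. A zone consists of stations $A_1,B_1,\dots,A_M,B_M$, and the pair $(A_i,B_i)$ is its $i$th *cell*. The zone *ends* at the following station $A_{M+1}$, which is the first station of the next zone. A terminus follows the end of the last zone. There are three kinds of trips:

- passengers from $A_i$ travel to $A_{i+1}$;
- *local* passengers from $B_i$ travel to the end of the zone;
- *through* passengers from $B_i$ travel to the end of the next zone, or to the terminus if there is none.

The passengers of zone $z$ appear just before bus $2z-1$ or bus $2z$, called the *first* and *second* bus of the zone. Its *third* bus, $2z+1$, is the first bus of the next zone. In all our constructions the third bus collects everyone who is left. Hence the second and third buses enter each zone empty.

**Table 1.** A zone that doubles its input (capacity 48)

| | $A_1$ | $B_1$ | $A_2$ | $B_2$ | $A_3$ | $B_3$ |
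|---|---|---|---|---|---|---|
| demand for first bus | 48 | 0 | 0 | 0 | 48 | 0 |
| left by first bus | $v$ | 0 | 0 | 0 | $v$ | 0 |
| new demand for second bus | 32 | 16 through | 16 | 32 local | 0 | 16 through |
| left by second bus | 0 | $v$ | 0 | $16-v$ | 0 | $v$ |

Consider the zone of Table 1. Suppose that its first bus enters with $v\le16$ passengers bound for the end of the zone. They displace $v$ people at $A_1$ and again at $A_3$. These people board the second bus and displace $v$ through passengers at each of $B_1$ and $B_3$. The third bus thus enters the next zone with $2v$ passengers.

Place five such zones in a row. Upstream, let two people compete for the last seat of an earlier bus 0, one bound for the start of zone 1 and the other for its end. The loser takes bus 1, so $v$ is 0 or 1 with equal probabilities. Bus 11 then carries either 0 or 32 passengers beyond zone 5. The deterministic loading starts from $v=1/2$ and predicts 16.

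Finally, let 32 people wait for bus 11 at the end of zone 5. The deterministic loading gives them an access probability of 1. Their true access probability is $3/4$.

The data of this example are finely tuned and its buses are small. It raises three questions:

- How large must vehicles be for the deterministic loading to be accurate?
- Can its failure survive perturbations of the data?
- Which strategies prevent amplification?

## 3. The two loading processes

We consider an acyclic network, with parallel arcs allowed. Arc $a$ has a cost $c_a\ge0$ and a capacity $u_a$, which is a positive integer or infinite. Uncapacitated arcs are called *walking arcs*. The capacitated arcs are partitioned into *lines*, which are paths of constant capacity. A *boarding node* is the tail of a capacitated arc.

A strategy $s$ has an origin and a destination. At every node it can reach, other than the destination, it specifies an ordered list of outgoing arcs that ends with a walking arc. As in [8], a passenger belongs to class 1 at a node if she arrives on a line and her first choice is the next arc of that line. Otherwise she belongs to class 2. When every line is a single arc, we obtain the no-priority model. The main notations are:

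| | |
|---|---|
| $x_s$ | number of passengers using strategy $s$ |
| $D$ | total number of passengers |
| $k$ | bound on the number of boarding nodes on a path (depth) |
| $m$ | bound on the number of capacitated arcs leaving a node |
| $n$ | lower bound on the capacities |
| $c_{\max}$ | largest cost of a path, assumed positive |

**Random loading.** Each passenger receives at each node an independent *mark*, uniform on $(0,1)$. Her *rank* is her mark if she is in class 1, and her mark plus one otherwise. Nodes are processed in topological order. At each node, passengers are served by increasing rank and take the first listed arc that is not full. We call this the *queue rule*, and denote the resulting load of arc $a$ by $X_a$.

**Deterministic loading.** The same rule is applied to flows, with the class $i$ flow of each strategy spread uniformly over the ranks $(i-1,i)$. Let $f_a$ be the flow on $a$. Let $\tau_a$ be its *closing rank*, the rank at which it becomes full, with $\tau_a=\infty$ if it never does. Then
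$$f_a\le u_a,\qquad f_a=u_a\ \text{ if }\tau_a<\infty. \tag{1}$$
This is PCAPLOAD, whose iterations correspond to the intervals between successive closing ranks within each class.

We measure the error in mean delay by
$$\Delta=\frac{\left|\sum_a c_a(\mathbb EX_a-f_a)\right|}{D\,c_{\max}}.$$

Our first lemma is the familiar displacement argument for serial choice. In it, finite capacities may be arbitrary nonnegative integers.

**Lemma 1.** *Apply the queue rule to a fixed ordered queue at one node.*

*(a) Inserting a passenger changes the arc of at most $m$ other passengers, and changes the vector of loads by a unit vector.*

*(b) Changing one finite capacity by one changes the arc of at most $m$ passengers, and changes the vector of loads by at most 2 in $\ell_1$ norm.*

*Proof.* Suppose that, at some point of the queue, two runs have the same residual capacities, except that the second has one seat fewer on arc $a$. The runs make the same choices until someone takes the last seat of $a$ in the first run. In the second run she takes another arc $b$. From then on, $a$ is full in both runs. If $b$ is a walking arc, all later choices agree. Otherwise we are in the initial situation with $b$ in place of $a$. Each such event fills a new capacitated arc, so there are at most $m$ events.

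In (a), the difference of the load vectors is the unit vector of the arc taken by the inserted passenger, and each event moves this unit to another arc. In (b), the difference is zero before the first event and $e_b-e_a$ after it, and later events move its positive unit. ∎

To compare the two loadings, we give each passenger a *shadow trip*. On this trip she uses the same strategy and marks, but takes the first listed arc whose closing rank $\tau_a$ exceeds her rank. Her class is determined by the shadow trip itself.

The shadow trips are independent, since the $\tau_a$ are constants. By induction in topological order, the expected number of shadow trips of strategy $s$ on any arc equals the deterministic flow of $s$ on that arc. In particular, the expected cost of a shadow trip is the strategic cost $C^s(x)$ of [8]. The shadow load $\hat X_a$ is a sum of independent indicators, so
$$\mathbb E\hat X_a=f_a,\qquad \operatorname{Var}\hat X_a\le f_a. \tag{2}$$

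**Lemma 2.** *For each capacitated arc, set $\hat u_a=\hat X_a$ if $\tau_a<\infty$, and $\hat u_a=\max\{u_a,\hat X_a\}$ otherwise. At every node, the shadow trips obey the queue rule with capacities $\hat u$. Moreover,*
$$\mathbb E|\hat u_a-u_a|\le f_a/\sqrt n.$$

*Proof.* Consider a shadow passenger of rank $t$, and assume the first claim for those ahead of her. Any arc $a$ that she lists before her shadow choice has $\tau_a\le t$. Its $\hat u_a$ shadow users are thus all ahead of her, and it is full. Her shadow choice $b$ has room because $\hat u_b\ge\hat X_b$. This proves the first claim.

If $\tau_a<\infty$, then (1) and (2) give $\mathbb E|\hat u_a-u_a|\le\sqrt{f_a}=f_a/\sqrt{u_a}$. Otherwise $|\hat u_a-u_a|=(\hat X_a-u_a)^+$. If $f_a\ge u_a/4$, its mean is at most $\frac12\mathbb E|\hat X_a-f_a|\le\frac12\sqrt{f_a}\le f_a/\sqrt{u_a}$. If $f_a<u_a/4$, the inequality $(y-h)^+\le y^2/(4h)$, with $y=\hat X_a-f_a$ and $h=u_a-f_a$, bounds its mean by $f_a/(3u_a)$. ∎

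## 4. Accuracy of the deterministic loading

### 4.1. Upper bound

The following bound does not depend on the number of nodes, strategies or destinations. It requires no nondegeneracy assumption, although the cost mapping of the priority model is discontinuous.

**Theorem 1.** *The expected fraction of passengers whose real and shadow trips differ is at most*
$$\beta=\frac{(2m+1)^k-1}{2\sqrt n}.$$
*Consequently $\Delta\le\beta$, and $\mathbb E|X_a-f_a|\le\beta D+\sqrt{f_a}$ for every arc $a$.*

*Proof.* The *level* of a boarding node is the largest number of boarding nodes on a path ending there. Levels increase strictly along paths. The two trips of a passenger can first separate only at a boarding node. Let $W_l$ be the set of passengers for whom this happens at level at most $l$, with $W_0=\emptyset$.

At a node of level $l$, a passenger outside $W_{l-1}$ is either absent from both the real and the shadow queue, or present in both with the same rank. We can therefore transform the shadow queues of level $l$, with capacities $\hat u$, into the real ones, with capacities $u$, in three steps. We delete the members of $W_{l-1}$, insert them in their real positions, and change the capacities one unit at a time.

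A trip meets at most one node of level $l$. The transformation thus takes at most $2|W_{l-1}|+\sum_a|\hat u_a-u_a|$ operations, where the sum is over the capacitated arcs leaving that level. By Lemma 2, it starts from the shadow choices and ends with the real ones. Every member of $W_l\setminus W_{l-1}$ changes arcs in some operation, and each operation affects at most $m$ of them by Lemma 1. The flows leaving level $l$ add up to at most $D$, so
$$\mathbb E|W_l|\le(2m+1)\,\mathbb E|W_{l-1}|+mD/\sqrt n.$$
Hence $\mathbb E|W_k|\le\beta D$. The two consequences follow from (2), since trip costs lie in $[0,c_{\max}]$ and $|X_a-\hat X_a|\le|W_k|$. ∎

### 4.2. Sharpness of the base

**Theorem 2.** *Let $m\ge1$ and $1<\Lambda<2m+1$. There is a constant $c=c(m,\Lambda)>0$ such that, for all $k\ge3$ and $n\ge1$, some no-priority network with parameters $k,m,n$ carries a strategic flow with*
$$\Delta\ge c\min\{1,\Lambda^k/\sqrt n\}.$$

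This theorem concerns the loading map, and the flow it constructs is not claimed to be an equilibrium.

*Proof.* A *stream* is a set of passengers who have the same lists from the current node onward. Streams are merged and separated by walking arcs. Passengers who are *discarded* walk to the common destination. We first describe a deterministic amplifier with rational data.

*Splitting a perturbation.* Fix a small $\varepsilon>0$. Let a stream of mass $z$, close to a rational $z^*>0$, reach a node with single-arc lines $a_1,\dots,a_m$ and a walking arc $w$. Its list is $(a_1,\dots,a_m,w)$. For each $i$, a crowd of mass $g_i$ originates at this node with list $(a_i,\dots,a_m,w)$. Put $\sigma_i=g_1+\dots+g_i$, and choose rationals with
$$\frac{g_i}{z^*+\sigma_i}>1-\varepsilon,\qquad 1-\varepsilon<t_1<\dots<t_m<1.$$
Define positive capacities by $u_{a_1}+\dots+u_{a_i}=t_i(z^*+\sigma_i)$. For $z$ near $z^*$, the lines close in order, when the fractions
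$$t_i(z)=t_i\,\frac{z^*+\sigma_i}{z+\sigma_i}$$
of the queue have been served.

At the head of $a_i$, separate the members of crowd $i$ from the other riders. These two streams have positive masses $g_it_i(z)$ and $u_{a_i}-g_it_i(z)$. Their derivatives at $z^*$ have opposite signs and absolute value above $(1-\varepsilon)^2$. The stream on $w$ has positive mass and derivative 1. We have obtained $2m+1$ streams, of which $m+1$ increase with $z$ and $m$ decrease.

*The amplifier.* Start from $z^*=1$, and apply this construction to every output stream, with new crowds, to depth $h$. Among the $(2m+1)^h$ final streams, the increasing ones outnumber the decreasing ones by $((m+1)-m)^h=1$. Merge the former and discard the latter. The merged mass $\Phi(z)$ is smooth near 1, and
$$\Phi'(1)\ge\tfrac12\big((2m+1)(1-\varepsilon)^2\big)^h.$$
Choose $\varepsilon$ and then $h$ so that $\Gamma=\Lambda^{h+2}$ satisfies $\Gamma\ge2$ and $\Phi'(1)>2\Gamma$. Choose a rational $\eta\in(0,1)$ such that $\Phi(1+y)-\Phi(1)\ge2\Gamma y$ on $[0,\eta]$.

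Next, *clip* the merged stream with two boarding nodes. At the first, it tries an arc of capacity $\Phi(1)$, whose riders are discarded. The overflow tries an arc of capacity $2\eta$, the *output arc*, whose own overflow is discarded. The riders of the output arc are joined by new demand of mass 2. The resulting block has depth $h+2$. It maps an input $1+y$, with $y\in[0,\eta]$, to an output $2(1+\Psi(y))$, where
$$\Psi(0)=0,\qquad \min\{\Gamma y,\eta\}\le\Psi(y)\le\eta. \tag{3}$$

*The random network.* Let $\nu=n_1n$, where $n_1$ is a large fixed integer that clears all denominators. Connect blocks $0,\dots,r-1$ in series, multiplying the data of block $i$ by $\nu_i=2^i\nu$.

To feed block 0, let $4\nu$ passengers, half of each of two strategies, compete for $2\nu$ seats. Keep the winners of the first strategy, whose number $H$ is hypergeometric with mean $\nu$ and variance asymptotic to $\nu/4$. Clip this stream with capacities $\nu$ and $\eta\nu$, and add $\nu$ new passengers. The whole network has depth $3+r(h+2)$, capacities at least $n$, and $D=O(\nu_r)$.

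Write $\nu_i(1+Y_i)$ for the size of the stream after $i$ blocks. Clipping ensures that $Y_i\in[0,\eta]$. In the deterministic loading every $Y_i$ is zero. In the random loading, put $\xi_i=|Y_{i+1}-\Psi(Y_i)|$. Theorem 1, applied to block $i$ conditionally on everything upstream, gives
$$\mathbb E[\xi_i\mid Y_0,\dots,Y_i]\le\kappa/\sqrt\nu,$$
where $\kappa>0$ depends only on the unscaled block. Since $Y_0=\min\{(H-\nu)^+/\nu,\eta\}$, the normal approximation to the hypergeometric law [5] shows that the event $\mathcal E=\{Y_0\ge2\kappa/\sqrt\nu\}$ has probability at least some constant $p>0$, provided $n_1$ is large.

Take the largest $r\ge0$ such that $3+r(h+2)\le k$ and $2\kappa\Gamma^r\le\eta\sqrt\nu$. Define $Z_0=2\kappa/\sqrt\nu$ and $Z_{i+1}=\Gamma Z_i-\xi_i$. We have $\Gamma Z_i\le\eta$ for $i<r$, so (3) yields $Y_i\ge Z_i$ on $\mathcal E$ by induction. Therefore
$$\mathbb EY_r\ge p\,\frac{\Gamma^r}{\sqrt\nu}\Big(2\kappa-\kappa\sum_{i\ge1}\Gamma^{-i}\Big)\ge\frac{p\kappa\Gamma^r}{\sqrt\nu}.$$

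Give cost 1 to the last output arc and cost 0 to all others. That arc has random load $\nu_rY_r$ and deterministic flow zero, so $\Delta$ is at least a constant times $\Gamma^r/\sqrt n$. By the maximality of $r$, $\Gamma^r$ is at least a constant times $\min\{\Lambda^k,\sqrt n\}$. ∎

## 5. Chaos on a single route

We return to the routes of Section 2, loaded at equilibrium. The zone of Table 1 stretches its input, and a small change in the data soon drives that input out of its working range. To obtain a robust example, we make each zone fold its input as well.

**Theorem 3.** *There are absolute constants $\delta>0$ and $n_0$ and, for each $K$, a route with $O(K)$ stations and $2K+3$ capacitated buses, with nominal capacity 4000 and nominal demands at most 4000, that has the following property. Let $n_0\le n\le2^K$. Replace each bus capacity and each nonzero demand by any integer within $\delta n$ of $n$ times its nominal value. Then, at equilibrium:*

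*(i) in the random loading, bus $2K+3$ reaches the terminus empty with probability at least $1/20$, and more than half full with probability at least $1/20$;*

*(ii) every zone $z$ with $\log_2n\le z\le K$ contains a station where the expected number of passengers refused by the first bus differs from its deterministic value by at least $n/4$.*

By (i), no deterministic model can predict the daily loads. By (ii), the deterministic loading does not predict their averages either.

The route has an initial station, $K$ identical *mixing zones*, and a *terminal zone*. We count passengers in units of $n$ and set $U=4000$ and $P=1671.5$. We write $P+v_z$ for the load of the first bus on entering zone $z$. At the initial station, a nominal demand $P+5$ for the end of zone 1 boards bus 1.

### 5.1. The mixing zone

Let $w_\theta=16(-1)^{\theta-1}$ for $\theta=1,\dots,9$, and $w_{10}=-8$. On $[0,10]$,
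$$Z(v):=\sum_{\theta=1}^{10}w_\theta\min\{v,\theta\}=8\operatorname{dist}(v,2\mathbb Z).$$

The zone begins with a *lottery cell*, followed by groups $\theta=10,9,\dots,1$. Group $\theta$ consists of a *cut cell*, omitted for $\theta=10$, and then $|w_\theta|$ pairs of cells. One cell of each pair is a *probe*: the second if $w_\theta>0$, and the first otherwise. There are 152 pairs and $M=314$ cells.

Put $P_\theta=P+2(10-\theta)$. The nonzero demands are as follows.

- *First bus, cut cell of group $\theta$:* $U-P_\theta-\theta$ at station $A$, and 2 local at station $B$.
- *First bus, probe of group $\theta$:* $U-P_\theta$ at station $A$.
- *Second bus, every cell $i$:* $U-11i$ at $A_i$, and 22 at $B_i$. The demand at $B_i$ is through in the second cell of each pair. In the lottery cell, it is 1 through and 21 local. Elsewhere it is local.

Below, $O(\delta)$ denotes a quantity bounded by an absolute constant times $\delta$.

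**Lemma 3.** *For $\delta$ small enough, all of $v_1,\dots,v_{K+1}$ lie in $[\frac12-O(\delta),\frac{19}2+O(\delta)]$, and*
$$v_{z+1}=F_z(v_z)+H_z,\qquad F_z(v)=\gamma_z+\sum_{\theta=1}^{10}w_\theta\min\{v,b_{z\theta}\}. \tag{4}$$
*Here $\gamma_z=\frac12+O(\delta)$ and $b_{z\theta}=\theta+O(\delta)$ are constants, with $b_{z,10}=10$. The variables $nH_z$ are independent and hypergeometric with variance of order $n$, and $0\le H_z\le1+\delta$. At a probe of group $\theta$, the first bus refuses $\min\{v_z,b_{z\theta}\}$ units plus a constant. The deterministic loading obeys the same formulas, with $H_z$ replaced by its mean.*

*Proof.* We first take the nominal data, and assume $v=v_z\in[\frac14,\frac{39}4]$.

*First bus.* We claim that, along the pairs of group $\theta$, the load bound for the end of the zone from earlier cells and zones is $P_\theta+\min\{v,\theta\}$. This holds for $\theta=10$. For $\theta\le9$, the bus enters the cut cell with such a load
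$$P_{\theta+1}+\min\{v,\theta+1\}\le P_\theta+\theta-1,$$
so everyone at $A$ boards. After $B$ this load becomes
$$\min\{P_\theta+\min\{v,\theta+1\},\ P_\theta+\theta\}=P_\theta+\min\{v,\theta\},$$
and at most one unit is left at $B$. This proves the claim. The amount $y_i$ left at $A_i$ is therefore $\min\{v,\theta\}$ at a probe of group $\theta$, and zero elsewhere. Set $y_0=0$.

*Second bus.* We claim that the amount that has boarded at $B_1,\dots,B_i$ is $11i-y_i$. Assume this for $i-1$. Then all $U-11i+y_i$ units waiting at $A_i$ board, and the free space is
$$11+y_{i-1}-y_i\in[1,21].$$
At least 22 units wait at $B_i$, so the bus fills, which proves the claim. The amount left at $B_i$ is $11+y_i-y_{i-1}$, plus at most one unit in a cut cell.

Each pair of group $\theta$ thus leaves $11+\operatorname{sign}(w_\theta)\min\{v,\theta\}$ through units. The lottery cell leaves 11 of its 22 units, whatever the value of $v$. Let $H_z$ be the through amount among them. Every other queue at which someone is refused consists of waiting passengers with a common destination, so its order has no effect on the counts.

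*Third bus.* The total amount left is at most $11M+10+9<U$, and all of it boards. Its through part is
$$152\cdot11+Z(v)+H_z=P+\tfrac12+Z(v)+H_z.$$

*Perturbed data.* The only comparisons whose outcome depends on $v$ occur at the $B$ stations of the cut cells, where we kept the exact minimum. All other comparisons, including the ordering of the nine thresholds, hold with slack at least $1/4$. A zone involves a bounded number of data. For small $\delta$ the computation is thus unchanged, except that thresholds and additive constants move by $O(\delta)$. All probes of a group see the same threshold, since it is set by a single cut cell. This gives (4), and places $v_{z+1}$ in the stated interval, so the argument applies to the next zone.

Finally, $nH_z$ counts the through passengers in a uniform sample of $(11+O(\delta))n$ out of $(22+O(\delta))n$ people, of whom $(1+O(\delta))n$ are through. These three numbers are constants, and different zones use independent marks. ∎

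### 5.2. Spreading of the load

**Lemma 4.** *Let $\delta$ be small, $n$ large, and $\log_2n\le z\le K+1$. There is a random variable $\tilde v$, with density at most $0.17$, such that $|\tilde v-v_z|\le8n^{-1/10}$.*

*Proof.* Let $r=\lceil0.3\log_2n\rceil$, so that $z\ge r+2$. Condition on all the lotteries except $H_{z-r-1}$. Then $v_{z-r}$ is a constant plus $H_{z-r-1}$, and
$$v_z=T_r\circ\dots\circ T_1(v_{z-r})$$
for fixed maps $T_i:[0,10]\to[0,10]$. By (4), each map is continuous and has slope $\pm8$ on each of ten intervals of length at least $0.99$.

Add to $v_{z-r}$ an independent variable uniform on $[0,1/n]$, and let $\tilde v$ be the image of the sum. Then $|\tilde v-v_z|\le8^r/n\le8n^{-1/10}$.

Let $\rho_i$ be the density after $i$ maps, and let $V$ denote total variation on $\mathbb R$. The law of $nH_{z-r-1}$ is unimodal, and its largest atom is $O(n^{-1/2})$ by Stirling's formula. Hence $V(\rho_0)=O(\sqrt n)$.

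We now follow Lasota and Yorke [10]. On an open interval $I$, the two boundary values of a density $\rho$ add up to at most $V_I(\rho)+2\inf_I\rho$, where $V_I$ is the variation within $I$. Therefore
$$V(\rho\mathbf 1_I)\le2V_I(\rho)+\frac2{|I|}\int_I\rho.$$
An affine map of slope $\pm8$ divides the variation of a density by 8. Summing over the ten intervals gives
$$V(\rho_{i+1})\le\frac14V(\rho_i)+\frac1{4\cdot0.99}.$$
As $\rho_r$ has compact support,
$$\sup\rho_r\le\tfrac12V(\rho_r)\le\frac1{6\cdot0.99}+O(4^{-r}\sqrt n)\le0.17$$
for large $n$. Averaging over the conditioning preserves this bound. ∎

### 5.3. The terminal zone and the proof of Theorem 3

The terminal zone consists of a cut cell and 1500 pairs, with the demands of Table 2.

**Table 2.** Nominal demands in the terminal zone

| cell | first bus, $A$ | first bus, $B$ | second bus, $A$ | second bus, $B$ |
|---|---|---|---|---|
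| cut | $U-P-10$ | 4 local | 0 | 0 |
| first of pair $i$ | 0 | 0 | $U-2.5i-2$ | 3 local (5 if $i=1$) |
| second of pair $i$ | $U-P-8$ | 0 | $U-2.5i-4.25$ | 2 through |

*Proof of (i).* Write $v=v_{K+1}$, and take the nominal data first. In the cut cell everyone at $A$ boards the first bus, and $(v-6)^+<4$ units are left at $B$. The bus continues with $P+4+\min\{v,6\}$ units bound for the end of the zone. In the second cell of every pair, it leaves
$$y=(\min\{v,6\}-4)^+\in[0,2].$$

The second bus collects the remainder of the cut cell and fills in the first cell of pair 1. Suppose that it takes everyone at $A$ and fills in the first cell of pair $i$. Its load from $B$ stations is then $2.5i+2$. In the second cell everyone at $A$ boards, leaving free space $2.25-y$. Hence $q=\min\{2,2.25-y\}$ through units board. In the first cell of the next pair, everyone at $A$ boards and the free space is $2.5-q\in[0.5,2.25]$, so the bus fills again.

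Each pair thus leaves $2-q=(y-\frac14)^+$ through units, and each pair after the first leaves $0.5+q$ local units. The total left is at most $1500\cdot2.5+5<U$. The third bus takes everyone, and carries $1500\,(y-\frac14)^+$ units to the terminus. This is 0 if $v\le4$ and 2625 if $v\ge6$.

Under perturbation, the amount $y$ in each pair changes by $O(\delta)$. In the two cases $v\le4$ and $v\ge6$, all comparisons made for the second and third buses have slack at least $1/4$. The final loads are then 0 and $2625+O(\delta)$, respectively.

By Lemmas 3 and 4, each of $\mathbb P(v>4)$ and $\mathbb P(v<6)$ is at most
$$0.17\,\big(5.5+O(\delta)+16n^{-1/10}\big)<0.95$$
for small $\delta$ and large $n$. This proves (i).

*Proof of (ii).* Let $\bar v$ be the deterministic value of $v_z$, and put
$$d_\theta=\mathbb E\min\{v_z,b_{z\theta}\}-\min\{\bar v,b_{z\theta}\}.$$
By Lemma 3, $nd_\theta$ is the error in the expected number refused at a probe of group $\theta$.

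Choose $\theta\le9$ such that $b=b_{z\theta}$ satisfies $|\bar v-b|\le\frac12+O(\delta)$. A variable with density at most $0.17$ has mean distance at least $1/(4\cdot0.17)>1.47$ from any point. Since $|v-b|=v+b-2\min\{v,b\}$, Lemma 4 gives
$$d_{10}-2d_\theta=\mathbb E|v_z-b|-|\bar v-b|\ge0.9$$
for small $\delta$ and large $n$. Hence $|d_{10}|$ or $|d_\theta|$ is at least $0.3$. ∎

The logarithmic size of the route cannot be reduced. A route with $S$ stations and $T$ buses has $m=1$ and $k\le S+T$. If capacities are of order $n$ and demand is $O(n)$ per station and bus, Theorem 1 gives $\mathbb E|X_a-f_a|=O(ST\,3^{S+T}\sqrt n)$. This is $o(n)$ whenever $S+T=o(\log n)$.

## 6. Memoryless strategies

Both amplifiers rely on passengers who share a queue but behave differently afterwards. We call an assignment *memoryless* if all passengers have the same destination and, at each node $j$, each draws her list independently from a distribution $\mu_j$ common to all. Its deterministic loading is that of the corresponding product mixture of strategies.

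In the no-priority model with one destination, every strategic equilibrium has a memoryless version. Take for $\mu_j$ the distribution of lists in the flow through $j$, or any admissible list if that flow is zero. By induction in topological order, arc flows and closing ranks are unchanged. So are the cost of each strategy and the total cost, which implies that only cheapest strategies are used.

**Theorem 4.** *Every memoryless assignment, with or without priorities, satisfies $\Delta\le2k/\sqrt n$. For all $k\ge2$ and $n\ge1$, some memoryless assignment with $m=1$ has*
$$\Delta\ge\min\Big\{\frac16,\ \frac{\lfloor k/2\rfloor}{12\sqrt n}\Big\}.$$

*Proof.* Shadow trips remain independent when lists are random, so (2) and Lemma 2 still hold. We couple the real and shadow loads in a different way. To each arc entering a node, and to the demand originating there, attach an independent sequence of independent (list, mark) pairs. In both systems, the $i$th passenger to enter the node in that way uses the $i$th pair. Since passengers are interchangeable, both load vectors have their correct distributions.

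Put $e_a=|X_a-\hat X_a|$, and let $j^-$ and $j^+$ be the sets of arcs entering and leaving node $j$. The two queues at $j$ differ by $\sum_{a\in j^-}e_a$ insertions and deletions. Lemmas 1 and 2 give
$$\sum_{a\in j^+}e_a-\sum_{a\in j^-}e_a\le2\sum_{a\in j^+}|\hat u_a-u_a|,$$
where walking arcs contribute zero on the right.

Let $\ell_j\in[0,c_{\max}]$ be the largest cost of a path starting at $j$. Then $c_a\le\ell_i-\ell_j$ for $a=(i,j)$, and so
$$\sum_ac_ae_a\le\sum_j\ell_j\Big(\sum_{a\in j^+}e_a-\sum_{a\in j^-}e_a\Big)\le2c_{\max}\sum_a|\hat u_a-u_a|.$$
The flows on capacitated arcs add up to at most $kD$. Taking expectations and applying Lemma 2 proves the upper bound.

For the lower bound, send $3n$ passengers through $r=\lfloor k/2\rfloor$ rounds. In each round they try an arc of capacity $2n$, and those refused walk to the next round. Each rider then chooses one of two walking arcs with equal probabilities. Each of these leads to a node where she tries an arc of capacity $n$ to the next round and, if refused, walks to the destination at cost 1. The last round leads to the destination, and all other costs are zero.

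The deterministic cost is zero. In the random loading, a round that starts with at least $2n$ passengers makes $|B-n|$ of them pay, where $B$ is binomial with parameters $2n$ and $1/2$. We have
$$\mathbb E|B-n|=n\binom{2n}n4^{-n}\ge\sqrt n/2.$$
If more than $n$ passengers pay with probability at least $1/2$, the expected cost is at least $n/2$. Otherwise each round starts with at least $2n$ passengers with probability at least $1/2$, and the expected cost is at least $r\sqrt n/4$. Dividing by $D=3n$ completes the proof. ∎

## 7. Conclusion

On a fixed acyclic network, the deterministic loading of [8] is the limit of random boarding as demands and capacities grow together. In the worst case, however, the capacity required for a small error is exponential in the depth. One route with a fixed timetable and no transfers is enough to produce this effect at equilibrium. For memoryless assignments, a capacity quadratic in the depth suffices for the mean delay.

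Our examples are designed, and we have made no attempt to optimize the constants $\delta$ and $n_0$ of Theorem 3. They do not show how often amplification occurs in operating networks. Our upper bounds also concern only the strategies in use. The cost of an unused strategy that meets an exactly full vehicle is discontinuous in the priority model, and comparing the equilibria of the finite and fluid games on general networks would require a separate analysis.
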